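\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Bern}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\loss}{\operatorname{loss}}
\numberwithin{equation}{section}
\newenvironment{informalresult}[1]{\par\medskip\noindent\textbf{#1 (informal).}\itshape}{\par\medskip}
\title{The Critical Temperature of End-to-End Autoregressive Learning}
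\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Doron-Arad, Mehalel, and Mossel showed that logistic autoregressive generators are efficiently learnable from chain-of-thought ($\ct$) samples but, assuming noisy parity is hard, not from end-to-end ($\etoe$) samples. The weights of their hard generators grow with the memory $d$ and make the hidden tokens almost deterministic. We determine how small the weights can be, and how large an error the hardness can force.

Let $B$ bound the $\ell_1$ norm of the weights. Let $\mu$ be the largest solution of $\mu=\tanh(B\mu/4)$, and put $\eps^*(B)=\KL(\frac{1+\mu}2\|\frac12)$, which is positive exactly when $B>4$. For every fixed KL accuracy $\eps<\eps^*(B)$, $\etoe$ learning needs $d^{\Omega(1)}$ samples, and it is impossible in polynomial time if one-way functions exist. For every fixed $\eps>\eps^*(B)$, polynomial time and $O(\log d)$ samples suffice at every horizon. The lower bounds rest on a construction showing that one logistic generator of norm $4.01$, whose next-token probabilities all lie in $[0.11,0.89]$, can evaluate any Boolean circuit with polynomial overhead.
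\end{abstract}

\section{Introduction}

A language model produces its chain of thought by sampling, so its intermediate tokens are noisy. The amount of noise is set by the temperature, which rescales the scores of the next-token rule. A learner that sees only prompts and final answers has to cope with whatever computation survives this noise.

Doron-Arad, Mehalel, and Mossel~\cite{DMM} extended the deterministic learning framework of Joshi et al.~\cite{Joshi} to stochastic generators. For logistic generators of memory $d$, they proved that full trajectories allow polynomial-time learning. They also proved that final tokens do not, at some fixed accuracy, under the learning parity with noise (LPN) assumption. Their hard generators have weights of $\ell_1$ norm $\Theta(d^{4/3})$, and every hidden token is deterministic up to an exponentially small error. Their sample lower bounds for this class likewise scale the weights until the randomness disappears.

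These lower bounds therefore describe the zero-temperature limit of the model. We ask how much of the hardness remains at positive temperature, and we find the exact boundary in both the norm and the accuracy.

\subsection{The model}

\paragraph{Logistic generators.}
We use the model of~\cite{DMM}. Write $Z_{1-d},\dots,Z_0$ for the last $d$ bits of a prompt $x\in\{0,1\}^\star$, with zeros added on the left if necessary. The generator $g=g_{\beta,w}$, with bias $\beta\in\mathbb R$ and weights $w\in\mathbb R^d$, draws $Z_1,\dots,Z_M$ according to
\[
\Pr(Z_t=1\mid Z_{<t})=\sigma\Bigl(\beta+\sum_{\ell=1}^d w_\ell Z_{t-\ell}\Bigr),
\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
We call $\ell$ the \emph{lag} of $w_\ell$ and $M$ the \emph{horizon}. The target is $q_g(x)=\Pr(Z_M=1\mid x)$. We study the class
\[
\cF(d,B)=\{g_{\beta,w}:\beta\in\mathbb R,\ \|w\|_1\le B\}.
\]
Sampling at temperature $\Theta$ divides the parameters by $\Theta$, so $B$ acts as an inverse temperature.

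\paragraph{Supervision and error.}
Prompts are i.i.d.\ from an unknown law $P$. An $\etoe$ sample is $(X,Z_M)$, and a $\ct$ sample is $(X,Z_1,\dots,Z_M)$. A learner has accuracy $\eps$ if, for all $g\in\cF(d,B)$ and all $P$, its output $\widehat q$ satisfies
\[
\E_{X\sim P}\KL(q_g(X)\|\widehat q(X))\le\eps
\]
with probability at least $2/3$. Here $\KL(p\|q)$ is the divergence between Bernoulli laws, in nats. The least number of $\etoe$ samples for which such a learner exists is $m_{\etoe}^{\cF(d,B),M}(\eps)$.

\paragraph{Efficiency.}
Throughout, $B$ and $\eps>0$ are fixed, and \emph{polynomial} means polynomial in $d$, $M$, and the input length. As in~\cite{DMM}, the predictor may be any program that samples a bit within total variation $\tau$ of $\Ber(\widehat q(x))$, in time polynomial in these quantities and $1/\tau$.

\subsection{Our results}

Define
\begin{equation}\label{eq:threshold}
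\psi(y)=\KL\Bigl(\frac{1+y}2\Big\|\frac12\Bigr),\qquad
\mu(B)=\max\{y:y=\tanh(By/4)\},\qquad
\eps^*(B)=\psi(\mu(B)).
\end{equation}
The number $\mu(B)$ is the spontaneous magnetization of the Curie--Weiss model at inverse temperature $B/4$. We have $\eps^*(B)=0$ for $B\le4$, and $\eps^*(B)\sim\frac38(B-4)$ as $B\downarrow4$. For example, $\eps^*(5)\approx0.28$ and $\eps^*(8)\approx0.59$. As $B\to\infty$, the threshold tends to $\log2$, the worst-case error of always predicting $1/2$. Table~\ref{table:main} summarizes the results.

\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lcc@{}}
\toprule
& $\eps>\eps^*(B)$ & $\eps<\eps^*(B)$\\
\midrule
Polynomial-time $\etoe$ learner & Yes & No (given one-way functions)\\
$\etoe$ sample complexity & $O(\log d)$ & $d^{\Omega(1)}$\\
Polynomial-time $\ct$ learner~\cite{DMM} & Yes & Yes\\
\bottomrule
\end{tabular}
\caption{Learning $\cF(d,B)$ at fixed $B$ and $\eps$. The upper bounds hold at all horizons. The lower bounds use horizons $M\le d$.}
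\label{table:main}
\end{table}

Our main result is that hardness persists at every norm above $4$.

\begin{informalresult}{Theorems~\ref{thm:hard} and~\ref{thm:samples}}
Fix $B>4$ and $0<\eps<\eps^*(B)$. If one-way functions exist, no polynomial-time $\etoe$ learner for $\cF(d,B)$ has accuracy $\eps$. Unconditionally, this accuracy requires $d^{\Omega(1)}$ samples.
\end{informalresult}

Neither the constant $4$ nor the function $\eps^*$ can be improved.

\begin{informalresult}{Theorem~\ref{thm:easy}}
Fix $B\ge0$ and $\eps>\eps^*(B)$. An $\etoe$ learner for $\cF(d,B)$ attains accuracy $\eps$ with $O(\log d)$ samples in polynomial time. Neither bound depends on $M$.
\end{informalresult}

Efficient $\ct$ learning is possible at every norm~\cite[Corollary 8.9]{DMM}. Hence the curve $\eps=\eps^*(B)$ is the boundary of the region in which $\ct$ supervision gives a superpolynomial advantage at fixed accuracy. The exponent in the running time of Theorem~\ref{thm:easy} depends on $\eps$. Proposition~\ref{prop:sparse} shows that some such dependence is needed even for arbitrarily small $B>0$, assuming sparse noisy parity is hard.

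Both lower bounds follow from a simulation theorem.

\begin{informalresult}{Theorem~\ref{thm:sim}}
Fix $B>4$ and $m<\mu(B)$. After a public encoding of the inputs, every Boolean circuit of size $S$ is evaluated by a generator in $\cF(d,B)$ with $d=M=\operatorname{poly}(S)$. The final token is correct with probability at least $(1+m)/2$. Up to an error of $2^{-S}$, its law depends on the input only through the value of the circuit.
\end{informalresult}

The last property is essential for hardness. An inverse-polynomial dependence on intermediate gates would be visible to a polynomial-time learner and could reveal the circuit.

\subsection{Related work}

The closest results are the LPN hardness theorem of~\cite[Theorem 8.10]{DMM} and the work of Magen, Joshi, and Vardi~\cite{MJV}. The latter simulates circuits by one deterministic autoregressive neuron and deduces $\etoe$ hardness from one-way functions. We borrow its use of a Sidon set to keep different wires from interfering. Doron-Arad, Mehalel, and Mossel~\cite{DMM2} prove VC lower bounds for threshold and logistic generators with unrestricted weights. These constructions rely on large scores or exact thresholds to fix the values of individual tokens. With a constant norm, no token can be made reliably $0$ in one context and reliably $1$ in another, and all gates must share a single constant budget.

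Learning with $\ell_1$-bounded weights has been studied for feedforward networks of constant depth by Zhang, Lee, and Jordan~\cite{ZLJ} and by Goel, Klivans, and Koehler~\cite{GKK}. Here the depth is $M$ and is unbounded. Sparse parities were embedded in models with hidden units in~\cite{BKMM,GKK}, and Proposition~\ref{prop:sparse} adapts that idea. Risteski and Vuong~\cite{RV} establish a computational transition for a different task, learning to sample from Ising models.

Several ingredients are classical. The condition $\|w\|_1<4$ is a contraction condition of Dobrushin's type~\cite{Dob}. Storing a bit in many noisy copies goes back to von Neumann~\cite{vN}. Makur, Mossel, and Polyanskiy~\cite{MMP} find thresholds for preserving one bit in random layered networks. Our gates resemble coincident-current selection in magnetic-core memory~\cite{For}. The upper bound uses bounding chains~\cite{Hub} and Maurey's sampling argument (see~\cite{Bar}). The use of pseudorandom functions against learning goes back to~\cite{Val,GGM}.

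\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sketch} sketches the proofs. Section~\ref{sec:tools} states three inequalities, proved in Appendix~\ref{app:tools}. Section~\ref{sec:sim} gives the simulation, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:upper} the matching learner. Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The threshold function.}
Since $\psi(0)=0$ and $\psi'=\artanh$,
\begin{equation}\label{eq:psi}
\psi(\tanh J)=\int_0^J s\sech^2(s)\,ds\qquad(J\ge0).
\end{equation}
On $(4,\infty)$, the function $\mu$ is the inverse of the increasing function $4\artanh(y)/y$. Thus $\mu$ and $\eps^*$ are continuous and nondecreasing on $[0,\infty)$. For $B>4$, strict concavity of $\tanh(By/4)$ makes its slope at the positive fixed point less than one:
\begin{equation}\label{eq:slope}
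(B/4)\bigl(1-\mu(B)^2\bigr)<1.
\end{equation}

\paragraph{Circuits.}
Write $[k]=\{1,\dots,k\}$. An \emph{$(n,S)$-circuit} has nodes $1,\dots,S$. The first $n<S$ nodes are inputs. Every other node is the NOR of two earlier nodes, not necessarily distinct, and node $S$ is the output. Values lie in $\{\pm1\}$, with $+1$ meaning true. There are $E=2(S-n)$ wires, counted with multiplicity. Unused gates can be inserted to increase $S$.

\paragraph{Pseudorandom functions.}
We use one external cryptographic theorem~\cite{GGM,HILL}. If one-way functions exist, there is a polynomial-time computable family $f_\xi:\{\pm1\}^n\to\{\pm1\}$, $\xi\in\{0,1\}^n$, with the following property. Every randomized polynomial-time oracle algorithm has negligible advantage in distinguishing $f_\xi$, for uniform $\xi$, from a uniformly random function.

\section{Proof sketches}\label{sec:sketch}

\paragraph{Theorem~\ref{thm:sim}.}
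Most of the norm is split between two blocks of weights. The first averages the most recent tokens. Its weight exceeds $4$, so the running average has two stable values and stores one bit. The second has a very long lag. At first it reads the prompt, which lets us apply a chosen external field at each time.

The stored bit flips when the field exceeds a critical value $h$, and an inverse-polynomial excess flips it in polynomial time. To evaluate a gate, the prompt holds the field very close to $h$. Tiny weights, one block per wire, read earlier stored bits and decide on which side of $h$ the field falls. All wires together use norm $o(1)$.

Later, the long-lag block stops reading the prompt and starts reading the stored answer. The norm spent on control then reinforces the answer, and the magnetization rises almost to $\mu(B)$. Near a stable value the process contracts, so it forgets everything except the answer exponentially fast.

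\paragraph{Theorems~\ref{thm:hard} and~\ref{thm:samples}.}
The final token is a noisy copy of the circuit's value, with two unknown noise rates that a reduction can guess. If the value is unpredictable, every prediction has expected KL error at least $\psi(m)$. We apply this to pseudorandom functions and to random lookup tables.

\paragraph{Theorem~\ref{thm:easy}.}
Unroll the generator for $L$ levels, and treat all deeper generated tokens as unknown. This confines the final score to a random interval. The KL cost of an interval is not concave in its length, so a bound on the expected length does not give the sharp threshold. Instead, because the weights are shared, we can dominate the unknown tokens by a stationary process. Stationarity and a pointwise inequality bound the expected cost by $\eps^*(B)+O(1/L)$. Sampling a constant number of lags at each level then gives a predictor that reads a constant number of prompt bits.

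\section{Statistical tools}\label{sec:tools}

The first lemma bounds the cost of knowing a score only up to an interval. It expresses an extremal property of symmetric $2\times2$ tables with a given odds ratio; compare~\cite{HS}.

\begin{lemma}\label{lem:center}
There is a continuous function $\chi(a,b)\in[\sigma(a),\sigma(b)]$, defined for $a\le b$, such that
\[
\KL(\sigma(u)\|\chi(a,b))\le\psi\Bigl(\tanh\frac{b-a}4\Bigr)\qquad\text{for all }u\in[a,b].
\]
\end{lemma}

The second lemma is the source of the exact constant in the upper bound.

\begin{lemma}\label{lem:tangent}
For every $B>4$ there is $c_B>0$ such that
\[
\psi(y)\le\eps^*(B)+c_B\bigl(\artanh y-By/4\bigr)\qquad\text{for all }y\in[0,1).
\]
\end{lemma}

The third lemma replaces KL by a bounded loss. For $0<m<1$, let $\Pi$ be the projection onto $[\frac{1-m}2,\frac{1+m}2]$. For $y\in\{\pm1\}$ and $u\in[0,1]$, put $\loss_m(y,u)=\KL(\frac{1+ym}2\|\Pi u)$.

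\begin{lemma}\label{lem:loss}
The function $\loss_m$ is nonnegative, bounded, and Lipschitz in $u$. Moreover:
\begin{enumerate}
\item[(i)] $\loss_m(y,u)\le\KL(q\|u)$ whenever $y(2q-1)\ge m$;
\item[(ii)] $\frac12\loss_m(1,u)+\frac12\loss_m(-1,u)\ge\psi(m)$.
\end{enumerate}
\end{lemma}

\section{Simulating circuits at every norm above 4}\label{sec:sim}

\begin{theorem}\label{thm:sim}
Fix $B>4$ and $0<m<\mu(B)$. For all sufficiently large $S$ and all $1\le n<S$, there are $d=O(S^{19})$ and a map $\phi:\{\pm1\}^n\to\{0,1\}^d$, computable in time $\operatorname{poly}(S)$, with the following property. For every $(n,S)$-circuit $C$, some $g\in\cF(d,B)$ satisfies, at horizon $M=d$,
\begin{enumerate}
\item[(a)] $C(x)\bigl(2q_g(\phi(x))-1\bigr)\ge m$ for all $x$;
\item[(b)] $|q_g(\phi(x))-q_g(\phi(x'))|\le2^{-S}$ whenever $C(x)=C(x')$.
\end{enumerate}
The generator has zero bias and rational weights. All its next-token probabilities lie in $[\sigma(-B/2),\sigma(B/2)]$.
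\end{theorem}

In this section, constants depend only on $B$ and $m$, asymptotic notation refers to $S\to\infty$, and $S$ is sufficiently large.

\subsection{The construction}

\paragraph{Constants.}
Put $R=B/4$. Choose a rational $\kappa>0$ such that $\lambda=1+2\kappa$ satisfies $\lambda<R$ and $\mu(4\lambda)>m$. Let $u_\star$ be the positive solution of $u=\lambda\tanh u$, so that $\tanh u_\star>m$. Set
\[
a=1+\kappa,\qquad D(u)=u-a\tanh u.
\]
Let $u_c>0$ solve $a\sech^2u_c=1$. The function $D$ is odd, decreases on $[-u_c,u_c]$, and increases elsewhere. Let $u_0$ be its positive zero. Then $u_c<u_0<u_\star<R$ and $D'(u_0)>0$. Put $m_0=\tanh u_0$ and $h=D(-u_c)$. Since $u_c>\tanh u_c$,
\begin{equation}\label{eq:h}
0<h<\kappa\tanh u_c,\qquad \max_{u\le u_0}D(u)=h.
\end{equation}
Choose $K\ge1$ and levels $b_0<b_1<\dots<b_K<u_\star$ with $b_0\in(u_c,u_0)$, $\tanh b_K>m$, and
\begin{equation}\label{eq:levels}
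\max_{u\le b_{k+1}}D(u)<\kappa\tanh b_k\qquad(0\le k<K).
\end{equation}
To obtain these, first fix the two endpoints. The maximum in~\eqref{eq:levels} equals $\max\{h,D(b_{k+1})\}$, and~\eqref{eq:h} handles $h$. The function $\kappa\tanh u-D(u)=\lambda\tanh u-u$ is positive on $[b_0,b_K]$. Hence any sufficiently fine partition of this interval works.

\paragraph{Scales.}
Set
\begin{gather*}
\rho=S^{-3/2},\qquad\gamma=S^{-3},\qquad\zeta=S^{-4},\qquad r=2S^{10},\qquad T=\lceil B\rceil r/\zeta,\\
\tau(j)=2S^3+Sj^2+j,\qquad W=10T\tau(S),\qquad N=S^2W,\qquad d=M=(K+1)N.
\end{gather*}
Then $d=O(S^{19})$. For $1\le i<j\le S$, the difference $\tau(j)-\tau(i)$ lies in $(0,2S^3)$ and determines $(i,j)$. Indeed, its residue modulo $S$ is $j-i$, and its quotient is $j^2-i^2$.

Divide the times $1,\dots,W$ into $\tau(S)$ consecutive \emph{slots}. Each slot consists of five \emph{phases} of length $2T$. Node $j$ is assigned to slot $\tau(j)$. For an input $x$, the \emph{intended value} $z_p$ of slot $p$ is the value of node $j$ if $p=\tau(j)$, and $-1$ if no node is assigned to $p$.

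\paragraph{The generator.}
We work with the spins $s_t=(-1)^t(2Z_t-1)$. Write $\bar s_t=r^{-1}\sum_{i=1}^r s_{t-i}$. For a wire $e$ from node $i$ to node $j$, put $L_e=10T(\tau(j)-\tau(i))-4T$. The generator is defined by $\E[s_t\mid s_{<t}]=\tanh v_t$, where the \emph{field} $v_t$ is
\begin{equation}\label{eq:field}
v_t=a\,\bar s_t+\kappa\,\bar s_{t-N}-\gamma\sum_e\bar s_{t-L_e}=:\sum_{\ell=1}^dJ_\ell s_{t-\ell}.
\end{equation}
Here $\sum_\ell|J_\ell|\le\lambda+\gamma E\le R$, so $|v_t|\le R$ at all times.

Since $\sigma(2v)=(1+\tanh v)/2$, this is the logistic generator with
\[
w_\ell=4(-1)^\ell J_\ell,\qquad \beta=-2\sum_\ell(-1)^\ell J_\ell.
\]
Each average in~\eqref{eq:field} has even length, so $\beta=0$. Also $\|w\|_1\le B$, and the score $\pm2v_t$ lies in $[-B/2,B/2]$. As $M$ is even, $2q_g(\phi(x))-1=\E s_M$.

\paragraph{The prompt.}
Choose $\theta$ of the form $\kappa(2i/r-1)$, with $i$ an integer, such that
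\begin{equation}\label{eq:theta}
|\theta-h-\gamma m_0(1-E)|\le\zeta.
\end{equation}
Such a $\theta$ can be computed in polynomial time, and $0<\theta<\kappa$ by~\eqref{eq:h}. Assign a \emph{nominal control} to each time in $(-r,N]$ as follows. It is $-\kappa$ up to time $0$, and it is $0$ after time $W$. In the five phases of slot $p$ it is
\[
(-\kappa,\ \theta_p,\ 0,\ 0,\ 0),\qquad
\theta_p=\begin{cases}\theta,&\text{if a gate is assigned to }p,\\ \kappa z_p,&\text{otherwise.}\end{cases}
\]
These values depend on $n$, $S$, and $x$, but not on $C$.

For each block $(jr,(j+1)r]\subseteq(-r,N]$, fill the prompt times $(jr-N,(j+1)r-N]$ with a run of $+1$ spins followed by a run of $-1$ spins. Choose the run lengths so that $\kappa$ times their average is the nominal control of the block. Set all other prompt spins to $-1$. This defines $\phi(x)$.

The \emph{control} at time $t\in[N]$ is $c_t=\kappa\bar s_{t-N}$. Any two of the block patterns are coordinatewise comparable. Thus, during the first $r$ times of a phase, $c_t$ lies between the previous and the current nominal control. During the rest of the phase it equals the current one. Also $c_t=0$ for $W<t\le N$.

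\subsection{Evaluating the gates}

Let $\cG$ be the event that
\[
\Bigl|\bar s_t-\frac1r\sum_{i=1}^r\tanh v_{t-i}\Bigr|\le\zeta\qquad\text{for all }r<t\le M.
\]
The Azuma--Hoeffding inequality and a union bound give
\[
\Pr(\cG^c)\le\eta:=2Me^{-r\zeta^2/2}=2Me^{-S^2}.
\]
For $t>r$, define the \emph{drive} $f_t$ by
\begin{equation}\label{eq:drive}
v_t=\frac ar\sum_{i=1}^r\tanh v_{t-i}+f_t.
\end{equation}
On $\cG$, equation~\eqref{eq:field} gives
\begin{equation}\label{eq:drive-bounds}
\Bigl|f_t-\kappa\bar s_{t-N}+\gamma\sum_e\bar s_{t-L_e}\Bigr|\le a\zeta,
\qquad
|f_t-\kappa\bar s_{t-N}|\le\nu:=\gamma E+a\zeta=O(S^{-2}).
\end{equation}

In the next lemma, $I\subseteq(r,M]$ is an interval of times. We say \emph{before $I$} for the $r$ times immediately preceding $I$, and \emph{late in $I$} for all times of $I$ except the first $T$.

\begin{lemma}\label{lem:drift}
Let $z\in\{\pm1\}$ and $-R\le\alpha\le\alpha'\le R$. Suppose that $zv_t\ge\alpha$ before $I$, and that $zf_t\ge\zeta+\max_{[\alpha,\alpha']}D$ on $I$. Then $zv_t\ge\alpha$ on $I$, and $zv_t\ge\alpha'$ late in $I$. In particular:
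\begin{description}
\item[Write.] If $zf_t\ge h+\zeta$ on $I$, then $zv_t\ge u_0$ late in $I$.
\item[Keep.] If $zv_t\ge u_c$ before $I$ and $zf_t\ge-h+\zeta$ on $I$, then $zv_t\ge u_c$ on $I$.
\item[Settle.] If $zv_t\ge u_c$ before $I$ and $|f_t|\le\nu$ on $I$, then $|zv_t-u_0|\le\rho$ late in $I$.
\end{description}
\end{lemma}

\begin{proof}
By symmetry, take $z=1$ in the first assertion. Suppose the $r$ fields preceding a time $t\in I$ are at least $u\in[\alpha,\alpha']$. Then~\eqref{eq:drive} gives
\[
v_t\ge a\tanh u+D(u)+\zeta=u+\zeta.
\]
By induction, the same bound holds at all later times of $I$. Start with $u=\alpha$, and replace $u$ by $\min\{u+\zeta,\alpha'\}$ after every $r$ steps. Since $\alpha'-\alpha\le B/2$, the level $\alpha'$ is reached within $T$ steps.

For Write, take $[\alpha,\alpha']=[-R,u_0]$ and use~\eqref{eq:h}. For Keep, take $\alpha=\alpha'=u_c$, where $D=-h$. For Settle, use $[u_c,u_0-\rho]$ with sign $z$, and $[-R,-u_0-\rho]$ with sign $-z$. On both intervals the maximum of $D$ is $-\Omega(\rho)$, whereas $\nu+\zeta=o(\rho)$.
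\end{proof}

We now show that each slot ends up holding its intended value.

\begin{lemma}\label{lem:slots}
On $\cG$, for every slot $p$,
\begin{equation}\label{eq:stored}
|\bar s_t-z_pm_0|\le2\rho\qquad\text{for all $t$ in phases 4 and 5 of slot $p$}.
\end{equation}
Moreover, $C(x)v_t\ge b_0$ for $W<t\le N$.
\end{lemma}

\begin{proof}
We use induction on $p$. We first establish the following bounds in slot $p$:
\begin{equation}\label{eq:test}
\begin{aligned}
z_p=+1&\implies f_t\ge h+\zeta\text{ in phase 2, after its first $r$ times},\\
z_p=-1&\implies f_t\le h-\zeta\text{ throughout phases 2 and 3}.
\end{aligned}
\end{equation}
Suppose no gate is assigned to $p$. At the stated times, $c_t=\kappa$ in the first case and $c_t\le0$ in the second. Both bounds follow from~\eqref{eq:drive-bounds} and $0<h<\kappa$.

Suppose instead that $p=\tau(j)$ for a gate $j$, and let $t$ be in phase 2 or 3. For a wire $e$ from $i'$ to $j'$, the time $t-L_e$ lies in phase 4 or 5 of the slot
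\[
p_e=\tau(j)-\tau(j')+\tau(i'),\qquad 1\le p_e<p.
\]
If $j'=j$, then $p_e=\tau(i')$. If $j'\ne j$, uniqueness of differences shows that no node is assigned to $p_e$, so $z_{p_e}=-1$. Let $n_j\in\{0,1,2\}$ count the wires entering $j$ that carry the value true. Then $\sum_ez_{p_e}=2n_j-E$. The induction hypothesis, \eqref{eq:drive-bounds}, and~\eqref{eq:theta} give
\begin{align*}
f_t&=c_t+\gamma m_0(E-2n_j)+O(\gamma E\rho+\zeta)\\
&=(c_t-\theta)+h+\gamma m_0(1-2n_j)+o(\gamma).
\end{align*}
We have $c_t\le\theta$ in phases 2 and 3, with equality in phase 2 after its first $r$ times. The NOR gate is true exactly when $n_j=0$. Since $\zeta=o(\gamma)$, this proves~\eqref{eq:test}.

Now follow the field through the slot. After the first $r$ times of phase 1, we have $-f_t\ge\kappa-\nu\ge h+\zeta$. By Write, $v_t\le-u_0$ at the last $r$ times of that phase.

If $z_p=-1$, then~\eqref{eq:test} and Keep give $v_t\le-u_c$ throughout phases 2 and 3. If $z_p=+1$, then~\eqref{eq:test} and Write give $v_t\ge u_0$ at the last $r$ times of phase 2. In this case $c_t\ge0$ in phase 3, so $f_t\ge-\nu$ and Keep gives $v_t\ge u_c$ there.

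In both cases, $z_pv_t\ge u_c$ at the first $r$ times of phase 3. The control then vanishes until the slot ends. By Settle, $|z_pv_t-u_0|\le\rho$ from the last $r$ times of phase 3 to the end of the slot. On $\cG$ this implies~\eqref{eq:stored}, since $\tanh$ is $1$-Lipschitz and $\zeta\le\rho$.

For the last slot, $z_p=C(x)$ and the control remains zero until time $N$. Settle therefore gives $C(x)v_t\ge u_0-\rho\ge b_0$ up to that time.
\end{proof}

\subsection{Amplifying the answer and forgetting the input}

After time $N$, the term $\kappa\bar s_{t-N}$ begins to read generated tokens.

\begin{lemma}\label{lem:amplify}
On $\cG$, we have $C(x)v_{kN+i}\ge b_k$ for $0\le k\le K$ and $(k+1)W<i\le N$.
\end{lemma}

\begin{proof}
Write $y=C(x)$. The case $k=0$ is Lemma~\ref{lem:slots}. Assume the claim for some $k<K$. For $(k+1)W+r<i\le N$, the event $\cG$ gives $y\bar s_{kN+i}\ge\tanh b_k-\zeta$. By~\eqref{eq:drive-bounds} and the strict inequality~\eqref{eq:levels},
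\[
yf_{(k+1)N+i}\ge\kappa\tanh b_k-o(1)\ge\zeta+\max_{[-R,b_{k+1}]}D.
\]
Apply Lemma~\ref{lem:drift} with $[\alpha,\alpha']=[-R,b_{k+1}]$, and use $r+T\le W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Lemma~\ref{lem:amplify} gives $C(x)\E s_M=C(x)\E\tanh v_M\ge\tanh b_K-2\eta\ge m$. This proves (a).

For (b), let $C(x)=C(x')$. Generate the two trajectories $s,s'$ with the same uniform random variable at each step, and put $\delta_t=\Pr(s_t\ne s'_t)$. For $t\ge1$, we have $\delta_t=\frac12\E|\tanh v_t-\tanh v'_t|$.

Consider $t=kN+i$ with $0\le k\le K$ and $(K+1)W<i\le N$. When both trajectories satisfy $\cG$, Lemma~\ref{lem:amplify} shows that $v_t$ and $v'_t$ have the same sign and magnitude at least $b_0$. Hence
\begin{equation}\label{eq:contract}
\delta_t\le\sech^2(b_0)\sum_\ell|J_\ell|\,\delta_{t-\ell}+2\eta.
\end{equation}
The lags $\ell\le W$ carry total weight at most $a+\gamma E$. The remaining lags are $N+1,\dots,N+r$, and they carry weight $\kappa$. Since $b_0>u_c$, there is a constant $\vartheta<1$ with $(a+\gamma E)\sech^2b_0\le\vartheta$.

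For $-1\le k\le K$ and $1\le j<S^2$, let
\[
\Delta_{k,j}=\max\{\delta_{kN+i}:jW<i\le N\}.
\]
The two prompts agree after time $W-N$, so $\Delta_{-1,j}=0$. For $k\ge0$ and $j\ge K+1$, inequality~\eqref{eq:contract} yields
\[
\Delta_{k,j}\le\vartheta\Delta_{k,j-1}+\kappa\Delta_{k-1,j-1}+2\eta.
\]
Choose a constant $\omega\in(0,1)$ with $\vartheta':=\vartheta+\kappa\omega<1$, and put $\Phi_j=\max_{0\le k\le K}\omega^k\Delta_{k,j}$. Then $\Phi_K\le1$ and $\Phi_j\le\vartheta'\Phi_{j-1}+2\eta$. Therefore
\[
\delta_M\le\omega^{-K}\Phi_{S^2-1}
\le\omega^{-K}\Bigl((\vartheta')^{S^2-1-K}+\frac{2\eta}{1-\vartheta'}\Bigr)
=e^{-\Omega(S^2)}\le2^{-S}.\qedhere
\]
\end{proof}

\section{Lower bounds below the critical accuracy}\label{sec:lower}

Fix $B>4$ and $0<\eps<\eps^*(B)$. Choose a rational $m\in(0,\mu(B))$ with $\psi(m)>\eps$. Given $n$ and $S$, take $d=M$ and $\phi$ from Theorem~\ref{thm:sim}.

Fix a learner that uses $t\ge1$ samples, and a law $\mathcal D$ on $\{\pm1\}^n$. Let $\Gamma$ be the set of pairs $p=(p_{-1},p_{+1})$ of multiples of $1/(20t)$ in $[0,1]$. For a $\{\pm1\}$-valued function $f$ and $p\in\Gamma$, define the experiment $\mathsf{Run}(f,p)$ as follows. Draw $x_1,\dots,x_t\sim\mathcal D$ and labels $Y_i\sim\Ber(p_{f(x_i)})$ independently. Run the learner on the pairs $(\phi(x_i),Y_i)$ to obtain $\widehat q$. The experiment \emph{succeeds} if
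\[
\E_{x\sim\mathcal D}\loss_m\bigl(f(x),\widehat q(\phi(x))\bigr)\le\eps.
\]

\begin{lemma}\label{lem:run}
Suppose the learner has accuracy $\eps$ on $\cF(d,B)$ at horizon $d$, and $t\le2^S/20$. For every $(n,S)$-circuit $C$, there is $p\in\Gamma$ such that $\mathsf{Run}(C,p)$ succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $g$ be the generator for $C$. By Theorem~\ref{thm:sim}(b), some $p\in\Gamma$ satisfies $|q_g(\phi(x))-p_{C(x)}|\le1/(20t)+2^{-S}$ for all $x$. The training sample is then within total variation $1/10$ of a true $\etoe$ sample from $g$. So the KL error is at most $\eps$ with probability at least $2/3-1/10>1/2$. By Theorem~\ref{thm:sim}(a) and Lemma~\ref{lem:loss}(i), this event implies success.
\end{proof}

\begin{theorem}\label{thm:hard}
Assume that one-way functions exist. For $B>4$ and $0<\eps<\eps^*(B)$, no randomized polynomial-time $\etoe$ learner for $\cF(d,B)$ has accuracy $\eps$. This holds even for zero bias, $M=d$, and prompts of length $d$.
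\end{theorem}

\begin{proof}
Suppose such a learner exists. The pseudorandom functions $f_\xi$ have $(n,S)$-circuits of a common size $S=\operatorname{poly}(n)$. Let $\mathcal D$ be uniform. Then $t$ and $|\Gamma|$ are polynomial in $n$. Fix a rational $\eps'\in(\eps,\psi(m))$.

Given an oracle $f$, a distinguisher does the following for each $p\in\Gamma$. It performs $\mathsf{Run}(f,p)$ and draws fresh uniform inputs $x'_1,\dots,x'_n$. It estimates each $\widehat q(\phi(x'_i))$ by the mean $u_i$ of $n$ evaluations of the predictor, at total-variation accuracy $1/n$. It then computes, to precision $1/n$, the score
\[
\frac1n\sum_{i=1}^n\loss_m(f(x'_i),u_i).
\]
It accepts if some $p$ gives a score below $\eps'$. The learner and predictor are stopped at their polynomial time bounds, with a default output if they have not finished.

Suppose $f=f_\xi$. By Lemma~\ref{lem:run}, one of the experiments succeeds with probability at least $1/2$. Given its predictor, the score is an average of bounded i.i.d.\ terms. Their mean is at most $\eps+O(n^{-1/2})$, because $\loss_m$ is Lipschitz. By Hoeffding's inequality, the distinguisher accepts with probability at least $1/2-o(1)$.

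Suppose $f$ is uniformly random. All oracle queries are distinct with probability $1-o(1)$, so we may replace the answers by independent fair signs. Each $f(x'_i)$ is then independent of $u_i$. By Lemma~\ref{lem:loss}(ii) and Hoeffding's inequality, each score is below $\eps'$ with probability $e^{-\Omega(n)}$. A union bound over $\Gamma$ gives acceptance probability $o(1)$. This contradicts pseudorandomness.
\end{proof}

The same experiment gives an unconditional sample bound.

\begin{theorem}\label{thm:samples}
For $B>4$ and $0<\eps<\eps^*(B)$, there is $c>0$ such that, for all sufficiently large $d$ and some $M\le d$,
\[
m_{\etoe}^{\cF(d,B),M}(\eps)\ge c\,d^{1/19}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal D$ be uniform on the $n$ inputs with exactly one true coordinate. Every $\{\pm1\}$-valued function on these inputs is the OR of a subset of the coordinates, so it has an $(n,3n)$-circuit. Fix $\alpha>0$ with $(1-\alpha)\psi(m)>\eps$, and suppose that $t=\lfloor\alpha n\rfloor$ samples suffice.

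Choose the function $f$ uniformly at random, and fix $p\in\Gamma$. In $\mathsf{Run}(f,p)$, condition on the sample, the learner's randomness, and the values of $f$ at the sampled inputs. At least $(1-\alpha)n$ values remain independent fair signs. By Lemma~\ref{lem:loss}, the average loss has conditional mean at least $(1-\alpha)\psi(m)$. Hoeffding's inequality bounds the success probability by $e^{-\Omega(n)}$.

Thus the sum over $p\in\Gamma$ of the success probabilities, averaged over $f$, is $O(n^2)e^{-\Omega(n)}$. Lemma~\ref{lem:run} says that this sum is at least $1/2$ for every $f$, a contradiction for large $n$. The memory used is $O(n^{19})$, and it can be increased by adding zero weights.
\end{proof}

\section{Learning above the critical accuracy}\label{sec:upper}

\begin{theorem}\label{thm:easy}
Fix $B\ge0$ and $\eps>\eps^*(B)$. There is a constant $C_0$ such that, for all $d,M\ge1$ and $0<\delta<1/2$, an $\etoe$ learner for $\cF(d,B)$ attains KL error at most $\eps$ with probability $1-\delta$. It uses at most $C_0\log(d/\delta)$ samples and, after reading them, runs in time $(2d\log(2/\delta))^{C_0}$.
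\end{theorem}

The classes increase with $B$, and $\eps^*$ is continuous. We may therefore assume $B>4$ in the proof.

\subsection{Bounding the final score}

Fix $g_{\beta,w}\in\cF(d,B)$ and a prompt $x$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Realize the trajectory as $Z_t=\mathbf1\{U_t\le\sigma(A_t)\}$, where $A_t=\beta+\sum_\ell w_\ell Z_{t-\ell}$.

We define lower and upper bounds at each level $k\ge0$. For $t\le0$, put $Z_t^{k,\pm}=Z_t$. For $t\ge1$, put $Z_t^{0,-}=0$ and $Z_t^{0,+}=1$, and for $k\ge1$ put
\begin{equation}\label{eq:bounding}
A_t^{k,\pm}=\beta+\sum_{\ell:w_\ell>0}w_\ell Z_{t-\ell}^{k-1,\pm}+\sum_{\ell:w_\ell<0}w_\ell Z_{t-\ell}^{k-1,\mp},
\qquad
Z_t^{k,\pm}=\mathbf1\{U_t\le\sigma(A_t^{k,\pm})\}.
\end{equation}
By induction on $k$, the intervals $[A_t^{k,-},A_t^{k,+}]$ contain $A_t$, are nested and decreasing in $k$, and are determined by $U_1,\dots,U_{t-1}$.

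\begin{lemma}\label{lem:width}
For every prompt and all $M,L\ge1$,
\[
\E\,\psi\Bigl(\tanh\frac{A_M^{L,+}-A_M^{L,-}}4\Bigr)\le\eps^*(B)+\frac{c_BB}{4L}.
\]
\end{lemma}

\begin{proof}
Put $G_t^k=Z_t^{k,+}-Z_t^{k,-}\in\{0,1\}$. Then
\begin{equation}\label{eq:width}
A_t^{k,+}-A_t^{k,-}=\sum_\ell|w_\ell|\,G_{t-\ell}^{k-1}.
\end{equation}
Let $(V_t)_{t\in\mathbb Z}$ be independent and uniform on $[0,1]$. For all $t\in\mathbb Z$, define
\[
H_t^0=1,\qquad
Y_t^k=\tanh\Bigl(\frac14\sum_\ell|w_\ell|H_{t-\ell}^{k-1}\Bigr),\qquad
H_t^k=\mathbf1\{V_t\le Y_t^k\}\qquad(k\ge1).
\]
These processes are stationary in $t$ and nonincreasing in $k$.

We couple $U$ and $V$ so that $G_t^k\le H_t^k$ for all $t\le M$ and $k\le L$. This is automatic for $t\le0$ and for $k=0$. Assume it holds before time $t\ge1$, and condition on the past. For $k\in[L]$, we have $G_t^k=1$ exactly when $U_t$ lies in $(\sigma(A_t^{k,-}),\sigma(A_t^{k,+})]$. This interval has length at most $Y_t^k$, by~\eqref{eq:width} and the bound $\sigma(b)-\sigma(a)\le\tanh((b-a)/4)$ for $a\le b$. The $L$ intervals are nested. So a piecewise translation of $[0,1]$ that preserves Lebesgue measure maps all of them to initial intervals. Let $V_t$ be the image of $U_t$. Then $V_t$ is uniform and independent of the past, and $G_t^k\le H_t^k$.

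By~\eqref{eq:width}, it now suffices to bound $\E\psi(Y_M^L)$. Put $\pi_k=\E H_t^k$, which does not depend on $t$. For $k\ge1$,
\[
\E Y_M^k=\pi_k,\qquad
\E\artanh Y_M^k=\frac{\|w\|_1}4\pi_{k-1}\le\frac B4\pi_{k-1}.
\]
Lemma~\ref{lem:tangent} therefore gives
\[
\E\psi(Y_M^k)\le\eps^*(B)+\frac{c_BB}4(\pi_{k-1}-\pi_k).
\]
Average over $k\in[L]$. The last terms telescope, and $\psi(Y_M^L)\le\psi(Y_M^k)$ for each $k$.
\end{proof}

\subsection{A predictor that reads few bits}

\begin{lemma}\label{lem:junta}
For every $\eps'>\eps^*(B)$, there is $k_0$, depending only on $B$ and $\eps'$, with the following property. For all $d$, $M$, $P$, and $g\in\cF(d,B)$, some function $Q$ of at most $k_0$ of the last $d$ prompt bits satisfies $\E_{X\sim P}\KL(q_g(X)\|Q(X))\le\eps'$.
\end{lemma}

\begin{proof}
Assume $w\ne0$, since otherwise $q_g$ is constant. Let $L$ and $r$ be integers to be chosen. For each level $k\in[L]$, independently draw $r$ i.i.d.\ lags from the law $|w_\ell|/\|w\|_1$. Define $\widetilde w^k_\ell$ to be $\operatorname{sign}(w_\ell)\|w\|_1/r$ times the number of draws equal to $\ell$. Define $\widetilde A_t^{k,\pm}$ and $\widetilde Z_t^{k,\pm}$ as in~\eqref{eq:bounding}, with the same $U_t$ and with $\widetilde w^k$ in place of $w$ at level $k$. Then $\widetilde A_t^{k,-}\le\widetilde A_t^{k,+}$. Put
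\[
Q_{\widetilde w}(x)=\E_U\,\chi\bigl(\widetilde A_M^{L,-},\widetilde A_M^{L,+}\bigr).
\]
For fixed $\widetilde w$, this function reads at most $r+\dots+r^L\le Lr^L$ fixed prompt positions.

Fix $x$. Let $e_k=\sup_{t,\pm}\E|\widetilde A_t^{k,\pm}-A_t^{k,\pm}|$, where the expectation is over $U$ and $\widetilde w$, and let $e_0=0$. Condition on $U$ and $\widetilde w^1,\dots,\widetilde w^{k-1}$. Then $\widetilde A_t^{k,\pm}-\beta$ is an average of $r$ i.i.d.\ terms in $[-B,B]$. The conditional mean of $\widetilde A_t^{k,\pm}$ is the expression for $A_t^{k,\pm}$ with $\widetilde Z^{k-1}$ in place of $Z^{k-1}$. Since $\sigma$ is $1/4$-Lipschitz, corresponding bits at level $k-1$ differ with probability at most $e_{k-1}/4$. Hence
\[
e_k\le\frac B{\sqrt r}+\frac B4e_{k-1},
\qquad\text{and so}\qquad
e_L\le\frac{LB(B/4)^L}{\sqrt r}.
\]

Drop the indices $L$ and $M$, and put $\mathcal E=|\widetilde A^--A^-|+|\widetilde A^+-A^+|$. The true score $A$ is within $\mathcal E$ of the interval $[\widetilde A^-,\widetilde A^+]$. All scores lie in $[\beta-B,\beta+B]$. For $u$ and $c$ in this range,
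\[
|\partial_u\KL(\sigma(u)\|\sigma(c))|=\sigma'(u)|u-c|\le B/2.
\]
Also, $\psi(\tanh(\cdot/4))$ is $1/4$-Lipschitz by~\eqref{eq:psi}. Applying Lemma~\ref{lem:center} at the point of $[\widetilde A^-,\widetilde A^+]$ nearest to $A$ gives
\[
\KL\bigl(\sigma(A)\|\chi(\widetilde A^-,\widetilde A^+)\bigr)\le\psi\Bigl(\tanh\frac{A^+-A^-}4\Bigr)+B\mathcal E.
\]
Since $q_g(x)=\E_U\sigma(A)$, joint convexity of KL and Lemma~\ref{lem:width} imply
\[
\E_{\widetilde w}\KL(q_g(x)\|Q_{\widetilde w}(x))\le\eps^*(B)+\frac{c_BB}{4L}+2Be_L.
\]
Choose first $L$ and then $r$ so that the right side is at most $\eps'$. Average over $x\sim P$, and fix a value of $\widetilde w$ that does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Put $\Delta=(\eps-\eps^*(B))/3$. Apply Lemma~\ref{lem:junta} with $\eps'=\eps^*(B)+\Delta$. Choose an even integer $K\ge\max\{4,4/\Delta\}$, and round each value of $Q$ toward $1/2$ into $\{1/K,\dots,(K-1)/K\}$. Each of the two outcome probabilities retains at least a $1-2/K$ fraction of its value. The KL error thus increases by at most $-\log(1-2/K)\le\Delta$.

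There are at most $(d+1)^{k_0}K^{2^{k_0}}$ functions that read at most $k_0$ bits and take values in this grid. The learner enumerates them and returns one of maximum likelihood, which requires only comparing products of integers. Their logarithmic losses lie in $[0,\log K]$. By Hoeffding's inequality and a union bound, $O(\log(d/\delta))$ samples estimate all expected losses within $\Delta/2$, with probability $1-\delta$. Differences of expected logarithmic loss equal differences of KL error. The output therefore has error at most $\eps^*(B)+3\Delta=\eps$.
\end{proof}

\subsection{The exponent must depend on the accuracy}

Finally, generators of arbitrarily small norm represent sparse noisy parities exactly. We use the prompt layout of~\cite[Lemma 8.11]{DMM}.

\begin{proposition}\label{prop:sparse}
For all $B>0$ and $k\ge1$, there is a rational $\alpha\in(0,1/4]$ with the following property. Let $n\ge k$, $M=k+2$, and $d=(n+M)M$. There is an explicit map $\phi:\{0,1\}^n\to\{0,1\}^d$ such that, for every $I\subseteq[n]$ of size $k$, some $g\in\cF(d,B)$ satisfies
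\[
q_g(\phi(x))=\tfrac12+\alpha(-1)^{\sum_{i\in I}x_i}\qquad\text{for all }x.
\]
\end{proposition}

\begin{proof}
During steps $1,\dots,M$, the lags $(i+1)M$, $i\in[n+k+1]$, read disjoint sets of prompt positions, all at times at most $-M$. For $i\in[n]$, let lag $(i+1)M$ read $x_i$ at steps $1,\dots,k+1$. For $j\in[k+1]$, let lag $(n+j+1)M$ read $1$ at step $j$. Set all other prompt bits to zero.

Put $\omega=B/(2M^2)$. Give weight $\omega$ to lag $(i+1)M$ for $i\in I$, and weight $j\omega$ to lag $(n+j+1)M$ for $j\in[k+1]$. These weights have total norm at most $B/2$. Give lag $M-j$ a weight $c_j$ for $j\in[k+1]$. The bias and all other weights are zero.

If $\sum_{i\in I}x_i=s$, the final-token probability is a smooth function $\Psi_s(c)$ that does not depend on $n$ or $I$. The final score is $\sum_jc_jZ_j$, so $\Psi_s(0)=1/2$ and
\[
\frac{\partial\Psi_s}{\partial c_j}(0)=\frac14\sigma((s+j)\omega)=\frac14\cdot\frac{e^{s\omega}}{e^{s\omega}+e^{-j\omega}}
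\qquad(0\le s\le k,\ j\in[k+1]).
\]
This is a Cauchy matrix with rescaled rows, so it is invertible. By the inverse function theorem, for every sufficiently small $\alpha$ some $c$ with $\|c\|_1\le B/2$ satisfies $\Psi_s(c)=1/2+\alpha(-1)^s$ for all $s$.
\end{proof}

Samples of a $k$-sparse parity with noise rate $1/4$ become samples from this generator after complementing the labels and adding independent noise. By Pinsker's and Markov's inequalities, KL error $\alpha^2/50$ gives $|\widehat q-q_g|<\alpha/2$ on at least $96\%$ of the inputs, and this determines the parity there. Consider a learner whose training and prediction take time $F(\eps)(dM)^{O(1)}$, for any function $F$. It would predict $k$-sparse noisy parities in time $O_k(n^{O(1)})$, with an exponent independent of $k$. The standard conjecture is that time $n^{\Omega(k)}$ is required (see~\cite{BKMM,GKK}).

\section{Discussion and future work}\label{sec:discussion}

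The computational advantage of $\ct$ supervision for logistic generators does not require a nearly deterministic chain of thought. At fixed accuracy, it appears as soon as the generator has enough norm to remember one bit. The error that it forces is the information that the final token can carry about that bit.

Our results leave open the boundary case $\eps=\eps^*(B)$ for $B>4$. We have not optimized the exponent $1/19$, and we do not know the true sample complexity below the threshold. In particular, we do not claim a statistical separation between $\ct$ and $\etoe$ at constant norm. It would also be interesting to find the corresponding curve for softmax generators over larger alphabets.

\section*{AI methodology}
This paper was written by an AI model. Its proofs have not been checked by a human referee or a proof assistant.

\begin{thebibliography}{99}
\bibitem{Bar} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
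\bibitem{BKMM} G.~Bresler, F.~Koehler, A.~Moitra, and E.~Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.
\bibitem{Dob} R.~L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. \emph{Theory Probab. Appl.}, 13, 1968.
\bibitem{DMM} I.~Doron-Arad, I.~Mehalel, and E.~Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026. Numbering refers to the forward-KL version.
\bibitem{DMM2} I.~Doron-Arad, I.~Mehalel, and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
\bibitem{For} J.~W. Forrester. Digital information storage in three dimensions using magnetic cores. \emph{J. Appl. Phys.}, 22, 1951.
\bibitem{GKK} S.~Goel, A.~Klivans, and F.~Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815, 2020.
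\bibitem{GGM} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{J. ACM}, 33, 1986.
\bibitem{HS} D.~Hasenclever and M.~Scholz. Comparing measures of association in $2\times2$ probability tables. \emph{Open Stat. Probab. J.}, 7, 2016.
\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{Hub} M.~Huber. Perfect sampling using bounding chains. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{Joshi} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro. A theory of learning with autoregressive chain of thought. In \emph{COLT}, 2025.
\bibitem{MJV} R.~Magen, N.~Joshi, and G.~Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
\bibitem{MMP} A.~Makur, E.~Mossel, and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
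\bibitem{RV} A.~Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem{Val} L.~G. Valiant. A theory of the learnable. \emph{Commun. ACM}, 27, 1984.
\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem{ZLJ} Y.~Zhang, J.~D. Lee, and M.~I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In \emph{ICML}, 2016.
\end{thebibliography}

\appendix
\section{Proofs of the statistical tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Put $\chi(a,a)=\sigma(a)$. For $a<b$, write $p=\sigma(a)$ and $q=\sigma(b)$. The difference $\KL(p\|c)-\KL(q\|c)$ is affine in $\log(c/(1-c))$, with slope $q-p$. It is negative at $c=p$ and positive at $c=q$. Let $\chi=\chi(a,b)$ be its zero, which is continuous in $(a,b)$, and let $I_1$ be the common value of the two divergences there. By convexity of KL in its first argument, it suffices to bound $I_1$.

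Choose a random pair $(X,Y)\in\{\pm1\}^2$ with
\[
\Pr(Y=1\mid X=-1)=p,\qquad\Pr(Y=1\mid X=1)=q,\qquad\Pr(Y=1)=\chi.
\]
Its mutual information is $I_1$. Let $\pi$ be the product of its marginals, and put $\pi_c(x,y)=\pi(x,y)+cxy/4$. The law of $(X,Y)$ is $\pi_{c_1}$ for some $c_1>0$. For $c\in[0,c_1]$, define
\[
I(c)=\KL(\pi_c\|\pi),\qquad J(c)=I'(c)=\frac14\sum_{x,y}xy\log\pi_c(x,y).
\]
Then $I(0)=J(0)=0$, $I(c_1)=I_1$, and $J(c_1)=(b-a)/4$.

Let $\alpha=\sqrt{\pi_c(1,1)\pi_c(-1,-1)}$ and $\alpha'=\sqrt{\pi_c(1,-1)\pi_c(-1,1)}$, so that $\alpha/\alpha'=e^{2J}$. The AM--GM inequality gives $2\alpha+2\alpha'\le1$ and
\[
J'(c)=\frac1{16}\sum_{x,y}\frac1{\pi_c(x,y)}
\ge\frac1{16}\Bigl(\frac2\alpha+\frac2{\alpha'}\Bigr)(2\alpha+2\alpha')=\cosh^2J(c).
\]
Changing variables and using~\eqref{eq:psi}, we obtain
\[
I_1=\int_0^{c_1}J(c)\,dc\le\int_0^{(b-a)/4}s\sech^2(s)\,ds=\psi\Bigl(\tanh\frac{b-a}4\Bigr).\qedhere
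\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Write $\mu=\mu(B)$, and set
\[
c_B=\frac{\artanh\mu}{(1-\mu^2)^{-1}-B/4},\qquad
F(y)=\psi(\mu)+c_B(\artanh y-By/4)-\psi(y).
\]
By~\eqref{eq:slope}, $c_B>0$. We have $F(\mu)=F'(\mu)=0$, $F'(0)=c_B(1-B/4)<0$, and
\[
F''(y)=\frac{y^2+2c_By-1}{(1-y^2)^2}.
\]
On $[0,1)$, the numerator changes sign exactly once, from negative to positive. So $F'$ starts negative, decreases, and then increases. Its only zero is therefore $\mu$, and $F$ attains its minimum value $0$ there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Boundedness and the Lipschitz property hold because $\Pi u$ stays away from $0$ and $1$. For (i), take $y=1$ by symmetry, and put $p=(1+m)/2\le q$. If $u\ge p$, the loss is zero. Otherwise $u\le\Pi u\le p\le q$, and monotonicity gives $\KL(p\|\Pi u)\le\KL(p\|u)\le\KL(q\|u)$. For (ii), the average of the two losses equals $\psi(m)+\KL(1/2\|\Pi u)$.
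\end{proof}

\end{document}
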